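# Blind Identification of Gaussian Quasi-Stationary Mixtures: The Frame Length Required by Convex Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Volume minimization in the covariance domain identifies a mixture of up to $N^2$ quasi-stationary sources from $N$ sensors, provided that the source powers are sufficiently scattered and the local covariances are known exactly. This paper asks how many snapshots a frame must contain for identifiability to survive when the number of frames is unlimited. The model is noiseless, and the sources are circular Gaussian and white within each frame. The power vectors are i.i.d. across frames, with an unknown joint law having finite second moments. For $K\le N^2$ sources and frame length $2\le L\le N$, it is shown that almost every complex mixing matrix is identifiable under all sufficiently scattered power laws if and only if
$$K\le\max\{(N-1)^2,\ 2NL-L^2\}.$$
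Thus two snapshots per frame suffice for $(N-1)^2$ sources, while one more source raises the requirement to about $N-\sqrt{2N}$. The converse is proved by moving probability onto the faces of the power simplex without changing the law of the received signals.

**Index Terms**

Blind Source Separation, Quasi-Stationarity, Volume Minimization, Sufficient Scattering, Identifiability, Frame Length.

## I. INTRODUCTION

We consider blind identification of an instantaneous mixture of $K$ sources whose powers are constant within a frame and change between frames. With $N$ sensors, each local covariance is a non-negative combination of $K$ rank-one $N\times N$ matrices. The task is to find these matrices.

Tensor and subspace methods [2], [3] do so algebraically. For a generic system with $K\le(N-1)^2$, the span of the local covariances contains no rank-one matrices other than the desired ones [4], [5]. Fu, Ma, Huang and Sidiropoulos [1] used non-negativity instead. They showed that volume minimization (VolMin) recovers the system whenever the rank-one matrices are linearly independent and the powers are *sufficiently scattered*; see also [6], [7]. This permits $K=N^2$. The range $(N-1)^2<K\le N^2$ is therefore where convex geometry goes beyond the algebraic guarantee.

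Both results take the local covariances as given. A frame, however, holds only $L$ snapshots, and its sample covariance contains source cross-correlations. These are suppressed in [1] for over-determined systems, and are treated as outliers otherwise. Robustness of VolMin is now known for uniformly small perturbations [8], but the error of a sample covariance does not shrink as more frames arrive. This leads to our question: *given unlimited frames, how long must each frame be for sufficient scattering to identify the system, by any method?*

Related questions have been studied in other settings. Large-sample theory for block-wise joint diagonalization [9] and separation under dependent variances [10] concern determined mixtures. Wang and Seigal [11] characterized under-determined identifiability through rank-one matrices in a subspace, but they assume independent sources, whereas our powers may be arbitrarily dependent. Bounds on group size are available for finite mixture models [12], whereas our power law may be continuous.

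The closest mathematical work concerns measures that are not determined by their projections along an algebraic set of directions [13], and mixing densities that can be perturbed unobservably by a differential operator [14]. We borrow this use of differential operators. Non-uniqueness of the power law does not, however, settle our question. VolMin depends only on the convex hull of the data, so a counterexample must move the boundary of that hull while preserving positivity, scattering and the rank-one structure.

**Contributions:** For conditionally Gaussian sources and $L\ge2$, we determine exactly when almost every system is identifiable under all sufficiently scattered power laws. The positive direction combines [1] with a dimension count. The main work is the converse. We construct signed measures that cannot be detected from short frames and that put positive probability on prescribed faces of the non-negative orthant. They yield inequivalent systems with identical observation laws, each of which VolMin would recover from finitely many exact covariances.

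## II. GEOMETRIC PRELIMINARIES

### A. Sufficient Scattering

For $p\ge1$, let $\mathcal C_p=\{x\in\mathbb R_+^K:\mathbf 1^Tx\ge p\|x\|_2\}$, and put $\mathcal C=\mathcal C_{\sqrt{K-1}}$. In $\mathcal C$ the non-negativity constraint is redundant, and the dual cone is $\mathcal C^\star=\{y:\mathbf 1^Ty\ge\|y\|_2\}$.

**Definition 1** A matrix $D\in\mathbb R_+^{K\times M}$ is *sufficiently scattered* if $\mathcal C\subseteq\mathrm{cone}(D)$ and the only orthogonal matrices $Q$ with $\mathrm{cone}(D)\subseteq\mathrm{cone}(Q)$ are permutations. It is *$p$-scattered* if $\mathcal C_p\subseteq\mathrm{cone}(D)$.

The first condition is that of [1], [6]. The second is from [7], [8]. It becomes stronger as $p$ decreases, and $p=1$ is *local dominance*: each source is the only active one in some frame.

**Lemma 1** *Suppose that $HD=H'D'$, where $H,H'$ have full column rank $K$, and $D,D'$ are sufficiently scattered with unit column sums. Then $H$ and $H'$ agree up to a column permutation.*

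Indeed, by [1, Theorem 1], each is the VolMin solution for the same data, and that solution is unique up to permutation. We will verify scattering by the following lemma, proved in Appendix A.

**Lemma 2** *Let $2\le r\le K-1$ and $\theta=1/(4r^2)$. Let $v=(1,\theta,\dots,\theta,0,\dots,0)^T\in\mathbb R^K$ have $r$ nonzero entries. If $D\ge0$ and $\mathrm{cone}(D)$ contains every permutation of $v$, then $D$ is sufficiently scattered, and is $p$-scattered with $p^2=r-1/2$.*

### B. Generic Rank-One Matrices

"Almost every $A=[a_1,\dots,a_K]$" refers to independent, uniformly distributed unit vectors $a_k\in\mathbb C^N$.

**Lemma 3** *If $K\le(N-1)^2$, then for almost every $A$, each rank-one matrix in the span of $a_1a_1^H,\dots,a_Ka_K^H$ is a multiple of one of them.*

This is a case of the trisecant lemma [5, Proposition 2.6]: if an irreducible variety $X\subset\mathbb P^n$ lies in no hyperplane and $K\le n-\dim X$, then the span of $K$ general points of $X$ meets $X$ only in those points. For the matrices $uw^T$ we have $n=N^2-1$ and $\dim X=2N-2$. The statement passes to the matrices $aa^H$ because a nonzero polynomial in $(u,w)$ cannot vanish identically on $w=u^*$.

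An *algebraic cone* is the common zero set of a family of homogeneous polynomials. Its dimension is understood over $\mathbb C$. The next argument is standard in phase retrieval; cf. [15].

**Lemma 4** *Let $\mathcal Z\subseteq\mathbb C^{N\times N}$ be an algebraic cone of dimension $r$. Let $a_1,\dots,a_n$ be independent random vectors with $\Pr\{a_j^HWa_j=0\}=0$ for every $j$ and every nonzero $W\in\mathcal Z$. Then, almost surely,*
$$\dim\{W\in\mathcal Z:\ a_j^HWa_j=0,\ j=1,\dots,n\}\le\max\{r-n,0\}.$$
*In particular, this set is $\{0\}$ if $n\ge r$.*

*Proof:* Impose the equations one at a time. Choose a nonzero point on each positive-dimensional irreducible component of the current cone. Almost surely the next equation fails at all these finitely many points, so it lowers the dimension of every such component. ∎

Uniform unit vectors satisfy the hypothesis for every $\mathcal Z$. We will mainly use
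$$\mathcal Z_L=\{W\in\mathbb C^{N\times N}:\mathrm{rank}(W)\le L\},$$
which for $L\le N$ is irreducible of dimension
$$r_L=2NL-L^2.$$

## III. SIGNAL MODEL AND FRAME-LENGTH THRESHOLD

The received signal is $x(t)=As(t)\in\mathbb C^N$, where the number of sources is known and satisfies $2\le K\le N^2$. Write
$$H_A=[\mathrm{vec}(a_1a_1^H),\dots,\mathrm{vec}(a_Ka_K^H)],\qquad \mathcal V_A=\mathrm{span}_{\mathbb R}\{a_1a_1^H,\dots,a_Ka_K^H\}.$$
As in [1], $A$ belongs to the set $\mathcal A$ of matrices with unit-norm columns and $\mathrm{rank}(H_A)=K$. This set is open among matrices with unit-norm columns, and has full measure by Lemma 4. We assume the following.

(A1) The power vectors $d[1],d[2],\dots$ are i.i.d., with an unknown law $\mu$ on $\mathbb R_+^K\setminus\{0\}$ that has finite second moments.

(A2) Given the powers, the vectors $s(t)$ are independent. The $L$ vectors in frame $m$ are zero-mean circular Gaussian with covariance $\mathrm{Diag}(d[m])$.

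(A3) Almost surely, $D_M=[d[1],\dots,d[M]]$ is sufficiently scattered for all large $M$.

We call $\mu$ *admissible* if (A1) and (A3) hold. We call it *$p$-scattered* if, almost surely, $D_M$ is $p$-scattered for all large $M$. For admissible $\mu$, VolMin recovers $A$ from finitely many exact covariances $A\,\mathrm{Diag}(d[m])A^H$.

Let $P_L(A,\mu)$ denote the law of one frame $X\in\mathbb C^{N\times L}$. It determines the law of the entire recording. Its characteristic function is
$$\mathrm E\{e^{2i\,\mathrm{Re}\,\mathrm{Tr}(\Xi^HX)}\}=\int e^{-y_A(\Xi)^Td}\,\mu(\mathrm dd),\qquad y_A(\Xi)=\big(a_k^H\Xi\Xi^Ha_k\big)_{k=1}^K,\tag{1}$$
for $\Xi\in\mathbb C^{N\times L}$. Write $B\sim A$ if $B$ and $A$ agree up to column permutation and phases.

**Definition 2** A matrix $A\in\mathcal A$ is *$L$-identifiable* if, for all $B\in\mathcal A$ and all admissible $\mu,\nu$, the equality $P_L(A,\mu)=P_L(B,\nu)$ implies $B\sim A$.

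**Theorem 1** *Assume* (A1)–(A3), *$2\le K\le N^2$ and $2\le L\le N$. Almost every $A$ is $L$-identifiable if and only if*
$$K\le\max\{(N-1)^2,\ 2NL-L^2\}.\tag{2}$$
*More precisely, suppose that* (2) *fails.*

*(i) If $K\ge(N-1)^2+2$, then almost every $A$ fails to be $L$-identifiable.*

*(ii) If $K=(N-1)^2+1$, then every $A$ in some nonempty open set fails to be $L$-identifiable.*

*In both cases, the two power laws can be chosen compactly supported and $p$-scattered with $p^2=r_L-1/2$.*

The shortest length $L\ge2$ that works for almost every $A$ is therefore
$$L^\star=\begin{cases}2,&K\le(N-1)^2,\\ \max\{2,\ N-\lfloor\sqrt{N^2-K}\rfloor\},&(N-1)^2<K\le N^2.\end{cases}$$
For example, 20 sensors need frames of length 2 for 361 sources, length 14 for 362 sources, and length 20 for 400 sources.

This should be compared with local dominance. If each source is alone with positive probability, then the law of a single snapshot puts positive mass on exactly $K$ complex lines through the origin, namely $\mathbb Ca_1,\dots,\mathbb Ca_K$. By this familiar observation from sparse component analysis, $L=1$ suffices. Hence the relaxation from local dominance to sufficient scattering, which costs nothing for exact covariances, can raise the required frame length from $1$ to $N$.

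## IV. IDENTIFIABILITY FROM SHORT FRAMES

This section proves that (2) is sufficient.

### A. Recovering the Subspace

Cross-correlations can be removed from the second moment of the covariances by pairing distinct snapshots. The same device underlies [10] and co-occurrence methods for topic models [16].

**Proposition 1** *Let $L\ge2$, $A,B\in\mathcal A$, and let $\mu,\nu$ be admissible. If $P_L(A,\mu)=P_L(B,\nu)$, then $\mathcal V_A=\mathcal V_B$. Consequently, almost every $A$ is $L$-identifiable when $K\le(N-1)^2$.*

*Proof:* By conditional independence,
$$\mathrm E\{\mathrm{vec}(x(1)x(1)^H)\,\mathrm{vec}(x(2)x(2)^H)^H\}=H_A\,\mathrm E\{dd^T\}\,H_A^H.$$
By (A3), $\mu$ is not concentrated on a proper linear subspace, so $\mathrm E\{dd^T\}$ is positive definite. The frame law thus determines the range of $H_A$. The Hermitian matrices in that range form $\mathcal V_A$. The last claim follows from Lemma 3. ∎

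### B. Recovering the Convex Geometry

**Proposition 2** *If $2\le L\le N$ and $K\le r_L$, then almost every $A$ is $L$-identifiable.*

*Proof:* At $\Xi_0=[I_L,0]^T$, the derivative of $\Xi\mapsto\Xi\Xi^H$ maps onto the Hermitian matrices whose lower right $(N-L)\times(N-L)$ block is zero. Their complex span has dimension $r_L\ge K$. By Lemma 4, the $K$ functionals $W\mapsto a_k^HWa_k$ are linearly independent on this span for almost every $A$. For such $A$, the derivative of $y_A$ at $\Xi_0$ is onto. Hence the image of $y_A$ contains a nonempty open set $\mathcal O\subset\mathbb R^K$.

Suppose that $P_L(A,\mu)=P_L(B,\nu)$. Proposition 1 gives $H_B=H_AT$ for a real invertible $T$. Let $\nu'$ be the image of $\nu$ under $T$. By (1), the Laplace transforms of $\mu$ and $\nu'$ are finite and equal on $\mathcal O$. Therefore $\mu=\nu'$.

Now draw the columns of $D'_M$ independently from $\nu$, and set $D_M=TD'_M$. Almost surely, both matrices are sufficiently scattered for large $M$, and $H_AD_M=H_BD'_M$. Their column sums agree, since both equal the traces of the local covariances. After normalizing the columns, Lemma 1 gives $B\sim A$. ∎

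## V. NON-IDENTIFIABILITY BELOW THE THRESHOLD

Throughout this section, $K>r_L$.

### A. Invisible Measures

**Definition 3** A compactly supported finite signed measure $\sigma$ on $\mathbb R^K$ is *invisible* for $A$ if $\int e^{-y_A(\Xi)^Td}\sigma(\mathrm dd)=0$ for every $\Xi\in\mathbb C^{N\times L}$.

Taking $\Xi=0$ shows that $\sigma$ has total mass zero. By (1), two power laws that differ by an invisible measure produce the same frame law.

**Definition 4** For $c>0$, a matrix $A\in\mathcal A$ is *$c$-regular* if
$$\big\|(a_j^HWa_j)_{j\in S}\big\|_2\ge c\,\|W\|_2\tag{3}$$
for all $W\in\mathcal Z_L$ and all $S\subseteq\{1,\dots,K\}$ with $|S|\ge r_L$. It is *regular* if it is $c$-regular for some $c>0$.

Here $\|W\|_2$ is the spectral norm. By compactness, $A$ is regular exactly when the left side of (3) vanishes only at $W=0$, for each $S$ of size $r_L$. Almost every $A$ is therefore regular, by Lemma 4. Moreover, a regular matrix has a neighborhood on which one constant $c$ works.

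For a compact interval $\mathcal I\subset(0,\infty)$, let $\ell_{S,\mathcal I}$ denote $|S|$-dimensional Lebesgue measure on the cube
$$\{d:\ d_j\in\mathcal I\text{ for }j\in S,\quad d_j=0\text{ for }j\notin S\}.$$
This measure represents frames in which exactly the sources in $S$ are active. The key lemma says that one source can be silenced invisibly, as long as $r_L$ sources remain active.

**Lemma 5** *For every $c>0$ and every compact interval $\mathcal I\subset(0,\infty)$, there is a compact interval $\mathcal I'\subset(0,\infty)$ with the following property. If $A$ is $c$-regular, $|S|\ge r_L$ and $k\notin S$, then there are $\kappa>0$ and an invisible measure $\sigma$, supported in $\mathbb R_+^K\setminus\{0\}$, such that*
$$\sigma\ \ge\ \kappa\,\ell_{S,\mathcal I}-\ell_{S\cup\{k\},\mathcal I'}.\tag{4}$$

The proof is in Appendix B. Applying the lemma repeatedly turns a law under which no source is ever silent into a scattered one.

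**Proposition 3** *For every $c>0$ there is a compact interval $\mathcal I^\star\subset(0,\infty)$ with the following property. Let $A$ be $c$-regular. Let $\lambda$ be a probability law with compact support in $(0,\infty)^K$ and a density bounded away from zero on $(\mathcal I^\star)^K$. Then $P_L(A,\lambda)=P_L(A,\mu)$ for some compactly supported admissible $\mu$ that is $p$-scattered with $p^2=r_L-1/2$.*

*Proof:* Put $r=r_L$ and $\theta=1/(4r^2)$. Define $\mathcal I_r=[\theta/2,2]$, then $\mathcal I_{i+1}=\mathcal I_i'$ by Lemma 5, and finally $\mathcal I^\star=\mathcal I_K$. For $i=K,\dots,r$, we construct measures $\mu_i$, compactly supported in $\mathbb R^K_+\setminus\{0\}$, such that $\mu_i-\lambda$ is invisible and
$$\mu_i\ge\kappa_i\sum_{|S|=i}\ell_{S,\mathcal I_i}\quad\text{for some }\kappa_i>0.\tag{5}$$

Start with $\mu_K=\lambda$. Given $\mu_{i+1}$, choose for each $S$ of size $i$ an index $k\notin S$ and a measure $\sigma_S$ satisfying (4) with $\mathcal I=\mathcal I_i$. Set
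$$\mu_i=\mu_{i+1}+\frac{\kappa_{i+1}}{K}\sum_{|S|=i}\sigma_S.$$
Each set of size $i+1$ occurs as $S\cup\{k\}$ at most $K$ times. The negative terms in (4) are therefore absorbed by $\mu_{i+1}$, and (5) follows.

The measure $\mu=\mu_r$ is non-negative, has mass one, and satisfies $P_L(A,\mu)=P_L(A,\lambda)$. Fix $S$ of size $r$. By (5), the samples from $\mu$ that fall in the cube $[\theta/2,2]^S\times\{0\}$ are almost surely dense in it. Each permutation of the vector $v$ of Lemma 2 that has support $S$ is a relative interior point of this cube. It is thus a convex combination of finitely many samples. Lemma 2 completes the proof. ∎

One consequence is that, for regular $A$ and $K>r_L$, assumption (A3) cannot in general be verified from the data, even if $A$ is known. It fails for $\lambda$ and holds for $\mu$.

### B. Indistinguishable Mixing Systems

Since $\lambda$ lives in the interior of the orthant, it can be shared by nearby systems.

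**Theorem 2** *Let $K>r_L$, and let $A_0\in\mathcal A$ be regular. Then $A_0$ has a neighborhood $\mathcal U\subseteq\mathcal A$ with the following property. For each $A\in\mathcal U$ there is a frame law $P$ such that every $B\in\mathcal U$ with $\mathcal V_B=\mathcal V_A$ satisfies*
$$P=P_L(B,\mu_B)$$
*for some compactly supported admissible $\mu_B$ that is $p$-scattered with $p^2=r_L-1/2$.*

*Proof:* Choose $c$ and $\mathcal U$ so that all matrices in $\mathcal U$ are $c$-regular. Let $\mathcal I^\star=[\alpha,\beta]$ be given by Proposition 3. Let $\lambda$ be uniform on $\Omega=[\alpha/2,2\beta]^K$, and set $P=P_L(A,\lambda)$.

If $\mathcal V_B=\mathcal V_A$, then $H_A=H_BT$ with $T=H_B^\dagger H_A$ real and invertible. Moreover, $T\to I$ as $A,B\to A_0$. After shrinking $\mathcal U$, we have
$$[\alpha,\beta]^K\subseteq T\Omega\subset(0,\infty)^K$$
for all such pairs $A,B$. Let $\lambda_B$ be uniform on $T\Omega$. The local covariance has the same law under $(A,\lambda)$ and $(B,\lambda_B)$, so $P=P_L(B,\lambda_B)$. Now apply Proposition 3 to $B$ and $\lambda_B$. ∎

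When $K=N^2$, the condition $\mathcal V_B=\mathcal V_A$ is automatic. Hence, for $L<N$, almost every $A$ has a whole neighborhood of systems that explain one observation law. For smaller $K$, we must find alternative vertices inside $\mathcal V_A$. The next proposition does this; its case distinction parallels the real-valued one in [11, Theorem 1.9].

**Proposition 4** *(i) If $K\ge(N-1)^2+2$, then for almost every $A$ and each $k$, the complex lines $\mathbb Cb$ with $bb^H\in\mathcal V_A$ form, near $\mathbb Ca_k$, a real manifold of dimension $K-(N-1)^2-1$.*

*(ii) If $K=(N-1)^2+1>r_L$ and $L\ge2$, then there is a regular $A_0\in\mathcal A$ with the following property. Every neighborhood $\mathcal U$ of $A_0$ contains a nonempty open set of matrices $A$ for which some $B\in\mathcal U$ satisfies $\mathcal V_B=\mathcal V_A$ and $B\not\sim A$.*

The proof is in Appendix C.

*Proof of Theorem 1:* Sufficiency of (2) follows from Propositions 1 and 2. Suppose that (2) fails. In case (i), almost every $A$ is regular and satisfies Proposition 4(i). Moving one column slightly along its manifold gives $B\not\sim A$, arbitrarily close to $A$, with $\mathcal V_B=\mathcal V_A$. Apply Theorem 2 with $A_0=A$. In case (ii), apply Theorem 2 to the matrix $A_0$ of Proposition 4(ii). ∎

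## VI. CONCLUSION

For Gaussian quasi-stationary sources and frames of at least two snapshots, we found the exact frame length at which sufficient scattering identifies almost every mixing system. Up to $(N-1)^2$ sources, two snapshots are enough. Beyond this algebraic bound, a frame must contain at least $N-\sqrt{2N-2}$ snapshots, however many frames are available.

The converse is a worst-case statement over power laws. It does not say that a particular law is ambiguous, and the silent frames that it constructs may be rare. We have not treated estimation rates, or the case $L=1$ below the algebraic bound. It also remains open how small $p$ must be, between $1$ and $\sqrt{r_L-1/2}$, for $p$-scattering to restore identifiability.

## APPENDIX A
### PROOF OF LEMMA 2

Let $p^2=r-1/2$, and take $x\in\mathcal C_p$ with $\mathbf 1^Tx=1$. For $i\le r-1$, the sum of the $i$ largest entries of $x$ is at most
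$$\sqrt i\,\|x\|_2\le\sqrt{\frac{r-1}{r-1/2}}\le1-\frac1{4r}.$$
The largest entry of $\bar v=v/\mathbf 1^Tv$ is at least $1-(r-1)\theta\ge1-1/(4r)$, and its $r$ largest entries sum to one. Thus $\bar v$ majorizes $x$. By the Hardy–Littlewood–Pólya and Birkhoff theorems, $x$ is a convex combination of permutations of $\bar v$. Since $p^2<K-1$, we obtain $\mathcal C\subseteq\mathcal C_p\subseteq\mathrm{cone}(D)$.

Suppose that $\mathrm{cone}(D)\subseteq\mathrm{cone}(Q)$ with $Q$ orthogonal. Each column $q$ of $Q$ satisfies $q^Tx\ge0$ on $\mathrm{cone}(D)$. Hence $q\in\mathcal C^\star$, that is, $\mathbf 1^Tq\ge1$. Since $\|Q^T\mathbf 1\|_2^2=K$, equality holds for every column.

It follows that $x=\mathbf 1-q$ satisfies $\mathbf 1^Tx=\|x\|_2^2=K-1$ and $q^Tx=0$. In particular, $x\in\mathcal C$. If all entries of $x$ were positive, then $x$ would be interior to $\mathcal C_p$, which is incompatible with $q^Tx=0$. So some entry of the unit vector $q$ equals one, and $Q$ is a permutation matrix.

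## APPENDIX B
### PROOF OF LEMMA 5

We work in the coordinate subspace indexed by $J=S\cup\{k\}$, and write its points as $(d_k,w)$ with $w\in\mathbb R^S$. The measure $\sigma$ will be a derivative of a function supported on a thin lens. The idea of a lens with non-characteristic boundary comes from the proof of Holmgren's uniqueness theorem [17, Section 8.6].

*Step 1:* We construct a differential operator. Let $\pi(W)=(a_j^HWa_j)_{j\in J}$ and $\mathcal Y=\pi(\mathcal Z_L)\subseteq\mathbb C^J$. By (3), $\pi$ vanishes on $\mathcal Z_L$ only at zero. It thus induces a morphism on the projectivization of $\mathcal Z_L$. Images of projective varieties are closed, so $\mathcal Y$ is an algebraic cone. Since $|a_k^HWa_k|\le\|W\|_2$, inequality (3) also gives
$$\|y_S\|_2\ge c\,|y_k|\qquad\text{for all }y\in\mathcal Y.\tag{6}$$

Let $\mathcal Y$ be defined by finitely many homogeneous polynomials $G_i$ of degrees $n_i\ge1$, and put $n=2\max_in_i$. For real $y$, set
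$$q(y)=\sum_i\|y\|_2^{\,n-2n_i}\,|G_i(y)|^2.$$
This is a real homogeneous polynomial of degree $n\ge2$. It vanishes on $\mathcal Y\cap\mathbb R^J$ and is positive elsewhere on $\mathbb R^J$.

For a compactly supported continuous function $f$, the distribution $q(\partial)f$ has Laplace transform $q(y)\int e^{-y^Td}f(d)\,\mathrm dd$. Since $\Xi\Xi^H\in\mathcal Z_L$, this transform vanishes at every $y=\pi(\Xi\Xi^H)$. Therefore $q(\partial)f$, regarded as living on $\mathbb R^J\times\{0\}$, is invisible whenever it is a measure.

*Step 2:* We construct the lens. Write $\mathcal I=[\alpha,\beta]$. Choose a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $\mathcal I$ and vanishes outside $[\alpha/2,2\beta]$. Choose $0<\tau\le\alpha$ with $\tau\sqrt K\|\varphi'\|_\infty<c$, and set
$$\mathcal I'=[\tau/2,2\beta].$$
This interval does not depend on $A$, $S$ or $k$. Define
$$g(w)=1-\prod_{j\in S}\varphi(w_j),\qquad\psi(d_k,w)=d_k-\tau g(w).$$
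The vectors $\nabla\psi=(1,-\tau\nabla g)$ form a compact set, which is disjoint from $\mathcal Y$ by (6). Hence
$$q(\nabla\psi)\ge q_0>0\quad\text{everywhere}.\tag{7}$$
The lens $\{\psi\ge0,\ d_k<\tau\}$ lies in $[0,\tau]\times[\alpha/2,2\beta]^S$. Its boundary contains the flat piece $\{0\}\times\mathcal I^S$.

*Step 3:* We define $\sigma$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,\tau/2]$ and zero on $[\tau,\infty)$. For $\Lambda\ge1$, let $F(x)=0$ for $x\le0$, and
$$F(x)=\int_0^x\frac{(x-u)^{n-2}}{(n-2)!}\,e^{\Lambda u}\,\mathrm du\qquad\text{for }x>0.$$
In the sense of distributions,
$$F^{(n-1)}=e^{\Lambda x}1_{x>0},\qquad F^{(n)}=\delta_0+\Lambda e^{\Lambda x}1_{x>0}.$$
Successive integration gives $0\le F^{(i)}\le e^{\Lambda x}1_{x>0}$ for $0\le i\le n-1$.

Set $f=\chi(d_k)F(\psi)$ and $\sigma=q(\partial)f$. Both are supported in the closure of the lens. The map $(d_k,w)\mapsto(\psi,w)$ is a diffeomorphism with unit Jacobian, so the chain rule for distributions gives
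$$\sigma=\chi\,q(\nabla\psi)\,F^{(n)}(\psi)+\sum_{i=0}^{n-1}\omega_i\,F^{(i)}(\psi).$$
The coefficients $\omega_i$ are smooth and bounded, vanish for $d_k\ge\tau$, and do not depend on $\Lambda$. Thus $\sigma$ is the finite measure
$$\sigma=\chi\,q(\nabla\psi)\,\delta_0(\psi)+\rho,\qquad\rho=\Lambda\chi\,q(\nabla\psi)\,e^{\Lambda\psi}1_{\psi>0}+\sum_{i<n}\omega_iF^{(i)}(\psi).$$
Here $\delta_0(\psi)$ is the measure $\mathrm dw$ placed on the graph $d_k=\tau g(w)$, and $\rho$ is a bounded density on $\mathbb R^J$. By Step 1, $\sigma$ is invisible.

*Step 4:* We check the signs. By (7), the singular part of $\sigma$ is non-negative. Since $g=0$ on $\mathcal I^S$ and $\chi(0)=1$, it dominates $q_0\ell_{S,\mathcal I}$.

For $d_k\le\tau/2$, we have
$$\rho\ge\Big(\Lambda q_0-\sum_{i<n}\|\omega_i\|_\infty\Big)e^{\Lambda\psi}1_{\psi>0}.$$
Fix $\Lambda$ large enough that the right side is non-negative. Then $\rho$ can be negative only in the part of the lens where $d_k>\tau/2$, and that part lies in $(\mathcal I')^J$. Hence
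$$\sigma\ge q_0\,\ell_{S,\mathcal I}-C\,\ell_{J,\mathcal I'}$$
for some $C>0$. Dividing by $C$ gives (4).

## APPENDIX C
### PROOF OF PROPOSITION 4

For part (i), consider the map that sends $b\in\mathbb C^N$ to the projection of $bb^H$ onto $\mathcal V_A^\perp$, where the complement is taken among Hermitian matrices. Its derivative at $a_k$ fails to be onto only if some nonzero Hermitian $W$ satisfies $Wa_k=0$ and $a_j^HWa_j=0$ for all $j$.

Given $a_k$, the space $\{W:Wa_k=0,\ a_k^HW=0\}$ has dimension $(N-1)^2\le K-1$. Lemma 4 therefore excludes such a $W$ almost surely. Near $a_k$, the zero set of the map is then a manifold of real dimension $2N-(N^2-K)$. Removing complex scaling lowers this by two, which proves (i).

For part (ii), put $n=N-1$, so that $K=n^2+1$. The inequality $K>r_L$ reads $(N-L)^2>2N-2$, and hence $2\le L<n$. Rescaling columns affects neither $\mathcal V_A$, nor the rank of $H_A$, nor the zero sets that characterize regularity. We therefore normalize only at the end.

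*Step 1:* Take $a_1=e_1$, and write $a_k=(\zeta_k,u_k)$ with $\zeta_k\in\mathbb C$ and $u_k\in\mathbb C^n$ for $k\ge2$. For $\eta=(\eta_2,\dots,\eta_K)\in\mathbb R^{n^2}$, define
$$U(\eta)=\sum_{k\ge2}\eta_ku_ku_k^H,\qquad z(\eta)=\sum_{k\ge2}\eta_k\zeta_k^*u_k.$$
These are the lower right and lower left blocks of $\sum_{k\ge2}\eta_ka_ka_k^H$. Suppose that
$$U(\eta)=t\,z(\eta)z(\eta)^H\tag{8}$$
for some real $t$, and put $b=(1,t\,z(\eta))$. Then $bb^H-t\sum_{k\ge2}\eta_ka_ka_k^H$ is a real multiple of $e_1e_1^H$. Thus $bb^H\in\mathcal V_A$.

*Step 2:* We construct a regular $A_0$. Let $\Sigma=\mathrm{Diag}(1,-1,\dots,-1)$ have size $n$, and let $W_0=0\oplus\Sigma$. Draw $a_2,\dots,a_K$ independently in the form
$$a=(\zeta,\ e^{i\phi}\|w\|_2,\ w),$$
where $\zeta\in\mathbb C$ and $w\in\mathbb C^{n-1}$ are standard complex Gaussian, $\phi$ is uniform, and the three are independent. Then $u_k^H\Sigma u_k=0$ for every $k\ge2$.

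Suppose that a complex matrix $W$ satisfies $a^HWa=0$ for all vectors of this form. Varying $\zeta$ shows that the first row and column of $W$ vanish. Varying $\phi$ shows that $W=0\oplus\omega\oplus W'$ for a scalar $\omega$. Finally, $\omega\|w\|_2^2+w^HW'w=0$ for all $w$ gives $W'=-\omega I$. Hence $W\in\mathbb CW_0$.

For every other $W$, the function $a^HWa$ is real-analytic and not identically zero on the connected parameter set $\{w\ne0\}$. It thus vanishes with probability zero. Consequently, Lemma 4 applies to every algebraic cone that does not contain $W_0$.

Since $\mathrm{rank}(W_0)=n>L$, this includes $\mathcal Z_L$. It also includes $\mathcal Z_L\cap\{W_{11}=0\}$, which has dimension $r_L-1$. These two cones handle the sets $S$ of size $r_L$ with $1\notin S$ and $1\in S$, respectively. So the resulting matrix $A_0$ almost surely satisfies (3) for some $c>0$.

*Step 3:* Let $U_0$ be the map $U$ at $A_0$. Apply Lemma 4 to the space $\{0\oplus W':W'\in\mathbb C^{n\times n},\ W'_{11}=0\}$, which has dimension $n^2-1$. It shows that, almost surely, any $n^2-1$ of the matrices $u_ku_k^H$ are linearly independent. All of them lie in the hyperplane $\Sigma^\perp$ of the Hermitian $n\times n$ matrices. Therefore $U_0$ has range $\Sigma^\perp$, and its kernel is spanned by a vector $\gamma$ with no zero entries.

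The vector $\gamma$ depends only on the $u_k$. The $u_k$ span $\mathbb C^n$, since $(n-1)^2<n^2-1$. Given the $u_k$, the vector $z_0=z(\gamma)$ is therefore a non-degenerate Gaussian, and almost surely
$$z_0^H\Sigma z_0\ne0.\tag{9}$$
Fix an $A_0$ with all these properties. A real linear relation among the $a_ka_k^H$ would have $(\eta_2,\dots,\eta_K)\in\mathbb R\gamma$ and $z(\eta)=0$. As $z_0\ne0$, the relation is trivial. Hence $\mathrm{rank}(H_{A_0})=K$.

*Step 4:* Regard (8) as an equation for $t\in\mathbb R$ and $\eta\in\gamma+\gamma^\perp$, with $a_2,\dots,a_K$ as unrestricted parameters. At $A_0$ it has the solution $(t,\eta)=(0,\gamma)$. The derivative with respect to the unknowns is
$$(\dot t,\dot\eta)\mapsto U_0(\dot\eta)-\dot t\,z_0z_0^H.$$
This is an isomorphism onto the Hermitian $n\times n$ matrices, because $U_0$ maps $\gamma^\perp$ bijectively onto $\Sigma^\perp$, and $z_0z_0^H\notin\Sigma^\perp$ by (9). By the implicit function theorem, (8) has a solution for every $A$ near $A_0$ with $a_1=e_1$. This solution tends to $(0,\gamma)$ as $A\to A_0$.

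The map $U$ is injective for an open dense set of parameters, since its determinant is a polynomial that is nonzero by Lemma 4. For these parameters, (8) forces $t\ne0$. Also, $z(\eta)$ is close to $z_0\ne0$. So $b=(1,t\,z(\eta))$ is close to $e_1$ but is collinear with no column of $A$.

Replace $a_1$ by $b$ to obtain $B$. Then $B\to A_0$ as $A\to A_0$. For $A$ close enough to $A_0$, we therefore have $\mathrm{rank}(H_B)=K$ and $\mathcal V_B=\mathcal V_A$. After normalizing the columns, $B\not\sim A$.

This gives a nonempty relatively open subset of the slice $\{a_1=e_1\}$, with $A$ and $B$ as close to $A_0$ as desired. Multiplying both by unitary matrices near the identity gives the required open subset of $\mathcal A$.

## REFERENCES

[1] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, no. 9, pp. 2306–2320, 2015.

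[2] L. De Lathauwer and J. Castaing, "Blind identification of underdetermined mixtures by simultaneous matrix diagonalization," *IEEE Trans. Signal Process.*, vol. 56, no. 3, pp. 1096–1105, 2008.

[3] K.-K. Lee, W.-K. Ma, X. Fu, T.-H. Chan, and C.-Y. Chi, "A Khatri-Rao subspace approach to blind identification of mixtures of quasi-stationary sources," *Signal Processing*, vol. 93, no. 12, pp. 3515–3527, 2013.

[4] I. Domanov and L. De Lathauwer, "Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL," *SIAM J. Matrix Anal. Appl.*, vol. 36, no. 4, 2015.

[5] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, vol. 354, no. 1, pp. 151–178, 2002.

[6] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, no. 1, pp. 211–224, 2014.

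[7] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no pure-pixel case," arXiv:1406.5273, 2014.

[8] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[9] F. Bachoc, C. Muehlmann, K. Nordhausen, and J. Virta, "Large-sample properties of non-stationary source separation for Gaussian signals," *Electron. J. Statist.*, vol. 18, no. 1, pp. 2241–2291, 2024.

[10] A. Hyvärinen and J. Hurri, "Blind separation of sources that have spatiotemporal variance dependencies," *Signal Processing*, vol. 84, no. 2, pp. 247–254, 2004.

[11] K. Wang and A. Seigal, "Identifiability of overcomplete independent component analysis," arXiv:2401.14709, 2024.

[12] R. A. Vandermeulen and C. D. Scott, "On the identifiability of mixture models from grouped samples," arXiv:1502.06644, 2015.

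[13] C. Bélisle, J.-C. Massé, and T. Ransford, "When is a probability measure determined by infinitely many projections?" *Ann. Probab.*, vol. 25, no. 2, pp. 767–786, 1997.

[14] D. Le, N. Bariletto, A. Rinaldo, and N. Ho, "Partial differential equation barriers to identifiability in infinite mixture models," arXiv:2608.08597, 2026.

[15] A. Conca, D. Edidin, M. Hering, and C. Vinzant, "An algebraic characterization of injectivity in phase retrieval," *Appl. Comput. Harmon. Anal.*, vol. 38, no. 2, pp. 346–356, 2015.

[16] S. Arora, R. Ge, and A. Moitra, "Learning topic models—going beyond SVD," in *Proc. IEEE FOCS*, 2012.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
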